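# BREW: An Optimal Gradient-Blind Scan Order for Double Greedy in Carbon-Aware Coreset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Carbon-aware federated learning chooses data centers by running double greedy on a coreset utility minus a carbon penalty. The usual 1/2-approximation guarantee applies to an objective shifted by a large constant, and gives no multiplicative bound on coreset error or carbon. We ask what double greedy guarantees once the shift is removed, and find that the answer depends on the order in which it scans the $N$ data centers. Among orders that use carbon costs but not gradients, the best deterministic ratio is $\Theta(\sqrt N)$. A uniform shuffle has ratio at most $2\rho+2$ when costs differ by a factor of at most $\rho$. For arbitrary costs we give an order, BREW, whose ratio is

$$\Theta\!\left(\frac{\log N\sqrt{\log\log N}}{\log\log\log N}\right)\ \text{for the Euclidean norm},\qquad \Theta\!\left(\frac{\log N\,\log\log N}{\log\log\log N}\right)\ \text{over all norms}.$$

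We prove that no gradient-blind order improves either rate. We also derive a long-term guarantee under a carbon budget.

## 1 Introduction

When a model is trained across regions, each participating data center contributes its own data at its own carbon cost. The CAFE framework of Bian, Wang, Ren and Xu [1] manages this trade-off slot by slot. A virtual queue puts a price on carbon, and a coreset utility measures how well a subset represents all local gradients. The double greedy algorithm [2] then makes one pass over the data centers and accepts or rejects each.

The utility in [1] is a large constant minus the coreset error. The algorithm's decisions do not depend on that constant, but its guarantee does. The order of the pass is left open, since the classical guarantee holds for all orders. This suggests a question: *how close does double greedy come to the smallest sum of coreset error and priced carbon, and in which order should it scan?* There are three obstacles.

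**Loss of the Submodular Guarantee:** Without the shift, the task is a minimization problem. Existing bounds leave an additive term that can exceed the optimum by any factor.

**Repeated Payment for the Same Gradients:** Acceptances are irrevocable. The pass may buy a long sequence of slightly better representatives for one group of gradients.

**Conflict Between Sorting and Shuffling:** Shuffling shortens such sequences, but it lets a carbon-intensive data center precede a clean one with the same gradient. Sorting by carbon has the opposite weakness.

Our contributions are as follows.

1. We show that scanning the greenest data center first has ratio $\Theta(\sqrt N)$, the best possible for a deterministic gradient-blind order. A uniform shuffle has ratio at most $2\rho+2$, which is 4 for equal costs.

2. We propose BREW (Bucketed Random ordering by Emission Weight) and prove it optimal up to constants among all gradient-blind orders. The optimal rate is strictly smaller for Euclidean gradients than for general norms.

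3. We bound CAFE's long-term coreset error by twice that of a hindsight benchmark with a reduced budget, plus a vanishing term.

All results hold for both deterministic and randomized double greedy.

## 2 Related Works

Gradient coresets come from [6] and were applied to client selection in [7]. Double greedy achieves 1/3 deterministically and 1/2 with randomization for non-negative submodular maximization [2]. Bodek and Feldman [3] and Qi [4] sharpen its analysis for a submodular function plus a non-negative linear one. Nikolakaki, Ene and Terzi [5] analyze a related one-pass threshold rule for utility minus cost. All of these are maximization guarantees, valid for every order. To our knowledge, no approximation ratio was known for double greedy on the facility location *cost*.

The closest work in spirit is by Chrobak, Kenyon and Young [8], who place the ratio of reverse greedy for $k$-median between $\Omega(\log N/\log\log N)$ and $O(\log N)$. Like them, we characterize a simple heuristic. Dedicated facility location algorithms do better: local search gives a constant [9], and the optimal factor $1.463\ldots$ has recently been attained [10]. Double greedy, in contrast, needs only $O(N)$ evaluations of the objective.

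In random-order online facility location [11], the *clients* arrive over time, and Meyerson's algorithm is exactly 4-competitive for equal costs [12]. Later algorithms exploit arrival times [13, 14]. We borrow cost classes, first arrivals in optimal clusters, and comparisons of distance with time from this literature. In our problem all clients are present from the start, so an acceptance may be caused by distant clusters. Our proofs also adapt sample-and-prune [15], the energy increment argument of weak regularity [16], and Neely's frame analysis [17].

## 3 System Model

Fix a time slot. The data centers, also called *points*, form the set $\mathcal N=\{1,\dots,N\}$. For numbers $x_i$ we write $x(S)=\sum_{i\in S}x_i$, and $y^+=\max\{y,0\}$.

### 3.1 Carbon Footprint

Selecting $i$ emits $c_i>0$ beyond its static emissions. With queue length $q$ and control parameter $V$, its *price* is $p_i=(q/V)c_i$. We assume $q>0$ except in Theorem 5. The *spread* is $\rho=\max_i c_i/\min_i c_i$.

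### 3.2 Learning Performance

Point $i$ reports a gradient $g_i$ in a normed space. Let $d(i,j)=\|g_i-g_j\|$ and $d(j,S)=\min_{i\in S}d(i,j)$. As in [1], let $d(j,\emptyset)=\Delta:=2\max_i\|g_i\|$. The *coreset error* of $S$ and the *gain* of $i$ at $X$ are

$$D(S)=\sum_{j\in\mathcal N}d(j,S),\qquad G(i\mid X)=\sum_{j\in\mathcal N}\big(d(j,X)-d(j,i)\big)^+ .$$

Gains can only decrease as $X$ grows. A subscript $B$ on $D$ or $G$ restricts the sum to $j\in B$.

### 3.3 Problem Formulation

The per-slot problem of [1] is equivalent to

$$\min_{S\subseteq\mathcal N}\ C(S):=D(S)+p(S).$$

Call its value $\mathrm{OPT}$. The objective maximized in [1] is $V(b-C(S))$ for a constant $b$, and its assumed non-negativity requires $b\ge N\Delta$. A 1/2-approximation therefore says only that $\mathbb E\,C(S)\le(\mathrm{OPT}+b)/2$.

**Definition 1.** A *gradient-blind order* maps each price vector to a distribution over permutations of $\mathcal N$. Its *ratio* on a family of instances is the least $R$ such that the output $S$ of double greedy satisfies $\mathbb E\,C(S)\le R\cdot\mathrm{OPT}$ on all of them.

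## 4 Ordered Data Center Selection

### 4.1 Methodology

Double greedy maintains the accepted set $X$, which we call the *state*, and the set $Y\supseteq X$ of points not yet rejected. On scanning $i$ it computes

$$u=G(i\mid X)-p_i,\qquad v=p_i-G(i\mid Y\setminus\{i\}).$$

The deterministic version accepts if $u\ge v$. The randomized version accepts with probability $u^+/(u^++v^+)$, where $0/0=1$.

Let $X_i$ and $X_i^+$ be the states just before and after $i$ is scanned. Let $z_i=G(i\mid X_i^+)$ be the gain forgone, which is zero if $i$ is accepted. Call $i$ *live* at $X$ if $G(i\mid X)\ge2p_i$.

**Proposition 1.** *Conditionally on the order and on all earlier decisions:*

*(a) $i$ is accepted only if $G(i\mid X_i)\ge p_i$;*

*(b) if $i$ is live at $X_i$, it is accepted with probability at least $1/2$;*

*(c) $\mathbb E\big[p_i\mathbf 1\{i\in S\}+z_i\big]\le2p_i$.*

*Consequently, $\mathbb E\,D(S)\le D(O)+2p(O)$ for every order and every set $O$.*

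*Proof.* See Appendix A.

**Remark:** The coreset error is controlled in every order, so a bad order does its damage by overspending carbon. The proposition also shows that scanning a set $Q$ first gives $\mathbb E\,C(S)\le2C(Q)$. An order that sees the gradients could thus solve the problem beforehand, which is why Definition 1 excludes it. Our proofs use only (a)–(c).

### 4.2 Per-Slot Order

BREW sorts coarsely and shuffles within each class.

> **Algorithm 1: BREW**
> 1. Set $\kappa=\max\{2,(\ln\ln N)^{1/4}\}$, for $N\ge3$.
> 2. Put point $i$ in class $\lfloor\log_\kappa p_i\rfloor$.
> 3. List the classes from cheapest to most expensive, each in independent uniformly random order.
> 4. Run double greedy in this order.

### 4.3 Performance Analysis

**Theorem 1.** *Scanning by non-decreasing price has ratio $O(\sqrt N)$ in every norm. Every deterministic gradient-blind order has ratio $\Omega(\sqrt N)$, even with equal prices on a line.*

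*Proof.* See Appendix B.

**Theorem 2.** *On instances of spread at most $\rho$, the uniformly random order has ratio at most $2\rho+2$ in every norm. Every gradient-blind order has ratio $\Omega(\min\{\rho,\ln N\})$ on these instances, even on a line.*

*Proof.* See Appendix C.

**Remark:** A plain shuffle is therefore optimal up to a constant for $\rho\le\ln N$, and its guarantee does not depend on $N$. The next two theorems allow arbitrary spread. Define

$$R_\alpha(N)=\frac{\ln N\,(\ln\ln N)^{\alpha}}{\ln\ln\ln N}.$$

**Theorem 3.** *BREW has ratio $O(R_1(N))$ in every norm and $O(R_{1/2}(N))$ in the Euclidean norm. The constants do not depend on the dimension or the prices.*

*Proof.* See Appendix D.

**Theorem 4.** *Every gradient-blind order has ratio $\Omega(R_{1/2}(N))$ over Euclidean instances and $\Omega(R_1(N))$ over instances in arbitrary norms.*

*Proof.* See Appendix E.

**Remark:** An optimal cluster can attract redundant purchases at about $\ln\ln N$ different resolutions. In a general norm, each resolution can have the full radius of the cluster. In Euclidean space the squared radii add, which produces the square root.

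We now return to a horizon of $T$ slots with budget $H$. Let $s^t$ be $H/T$ minus the static emissions of slot $t$. As in [1], assume $s^t\ge0$ and update

$$q^{t+1}=\big(q^t+c^t(S^t)-s^t\big)^+ .$$

Take $q^0=0$, and suppose $s^t,c^t(\mathcal N)\le\bar c$ and $D^t(\emptyset)\le\bar D$. Gradients and carbon costs may depend arbitrarily on earlier slots.

**Theorem 5.** *Suppose each slot uses, with fresh randomness, an order of ratio at most $R$. Partition the horizon into frames of at most $\tau$ consecutive slots. Let $O^t$ be any selections, possibly chosen in hindsight, such that $\sum c^t(O^t)\le\frac1{3R}\sum s^t$ over each frame. Then*

$$\frac1T\sum_t\mathbb E\,D^t(S^t)\le\frac2T\sum_t\mathbb E\,D^t(O^t)+\frac{\tau\bar c^2}{RV}.$$

*The expected excess of total emissions over $H$, divided by $T$, is at most $\sqrt{(4RV\bar D+2\bar c^2)/T}$.*

*Proof.* See Appendix F.

**Remark:** For $V=\sqrt T$, both additive terms vanish as $T$ grows. The benchmark is evaluated on the gradients that the algorithm actually encounters.

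## 5 Worst-Case Instances

We report no simulations. Tightness is shown by explicit instances, most of which use one gadget.

A *ladder* has $n$ points, called *sinks*, at the origin of the real line. Every other point lies on a *rung* $k\in\{0,1,2,\dots\}$, at position $2k/n$, and some rung $k\ge1$ is occupied. Sinks count as lying on rung 0.

**Ladder property.** *A point scanned while every accepted point is on a higher rung has gain at least 2.*

Indeed, it brings each sink closer by at least $2/n$. This includes the empty state, because $\Delta$ is twice the largest position.

A descending scan therefore pays for rung after rung, whereas a random scan meets only logarithmically many new minima. For Theorem 4, ladders force every good order to be nearly sorted by price. A second instance with the same prices then defeats every nearly sorted order.

## 6 Conclusion

Once the shift in the coreset utility is removed, the scan order governs the quality of double greedy. We determined the best gradient-blind ratio up to constants, for deterministic and randomized orders and for Euclidean and general norms. For moderate carbon spreads, one shuffle per slot already gives a constant factor. The iterated logarithms matter only for very large $N$. Our lower bounds concern a single slot, and we do not claim that the budget factor in Theorem 5 is necessary.

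## References

[1] J. Bian, L. Wang, S. Ren, J. Xu. CAFE: Carbon-aware federated learning in geographically distributed data centers. arXiv:2311.03615.

[2] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

[3] K. Bodek, M. Feldman. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

[4] B. Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.

[5] S. M. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. arXiv:2002.07782.

[6] B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

[7] R. Balakrishnan et al. Diverse client selection for federated learning via submodular maximization. *ICLR*, 2022.

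[8] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric k-median problem. arXiv:cs/0504104.

[9] V. Arya et al. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 2004.

[10] M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229.

[11] A. Meyerson. Online facility location. *FOCS*, 2001.

[12] H. Kaplan, D. Naori, D. Raz. Almost tight bounds for online facility location in the random-order model. arXiv:2207.08783.

[13] Y. Huang, S. H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564.

[14] B. Peng, Z. G. Tang. Random-order online facility location beyond uniform opening costs. arXiv:2607.22496.

[15] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

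[17] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

## Appendix A: Proof of Proposition 1

Put $a=G(i\mid X_i)$ and $\ell=G(i\mid Y\setminus\{i\})$, so that $0\le\ell\le a$. The deterministic version accepts exactly when $a+\ell\ge2p_i$, which gives (a)–(c).

The randomized version rejects if $a<p_i$. If $a>p_i$, then $v^+\le p_i$, so it rejects with probability at most $p_i/a$. This gives (a) and (b). The expectation in (c) equals $p_i+(a-p_i)\Pr[\text{reject}]\le2p_i$.

If all of a set $Q$ has been scanned and $X$ is the current state, then

$$\sum_j\big(d(j,X)-d(j,Q)\big)^+\le\sum_{i\in Q}G(i\mid X)\le z(Q).\tag{1}$$

This is the add-move inequality of local search [9]. Taking $Q=O$ and $X=S$ proves the last claim. ∎

**Conventions for Appendices B–D.** Let $O$ be optimal. By (a), $C(S)\le C(\emptyset)$, so we may assume $O\ne\emptyset$. Assign each point $j$ to a nearest center $o(j)\in O$, with centers assigned to themselves. For the resulting cluster $B$ with center $o$, put $\omega_B=p_o+\sum_{j\in B}d(j,o)$. Then $\sum_B\omega_B=\mathrm{OPT}$. In asymptotic statements, $N$ is large.

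## Appendix B: Proof of Theorem 1

**Upper bound.** Suppose every member of $A\subseteq S$ is scanned after all of a nonempty set $Q$ and lies within distance $r$ of $Q$. Let $X$ be the state once $Q$ has been scanned. By (a), monotonicity of gains and (1),

$$p(A)\le D(X)-D(X\cup A)\le z(Q)+Nr.\tag{2}$$

We cover $S$ by four groups.

1. Points with $p_i\le\mathrm{OPT}/N$ cost at most $\mathrm{OPT}$ in total.

2. Points with $p_i>\mathrm{OPT}$ come after all of $O$. By (a) and (1), they cost at most $D(O)+z(O)$.

3. Consider the accepted points of a cluster $B$ with $p_i\le2p_o$. At most $\sqrt N$ of them are farther than $\omega_B/\sqrt N$ from $o$. Among the others, let $Q$ consist of the first and apply (2) with $r=2\omega_B/\sqrt N$. The total price is $O(\sqrt N\omega_B)$.

4. Split the remaining points by $p_i\in(2^{-k-1}\mathrm{OPT},2^{-k}\mathrm{OPT}]$, for $0\le k\le\log_2N$. The centers of part $k$ lie in $Q_k=\{o\in O:p_o\le2^{-k-1}\mathrm{OPT}\}$, which precedes that part. Put $r_k=2^{-k/2}\mathrm{OPT}/\sqrt N$. At most $2^{k/2}\sqrt N$ points are farther than $r_k$ from their centers, and (2) applies to the others. So part $k$ costs at most $z(O)+2\cdot2^{-k/2}\sqrt N\,\mathrm{OPT}$.

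Summing and applying Proposition 1 gives $\mathbb E\,C(S)=O(\sqrt N)\,\mathrm{OPT}$.

**Lower bound.** Let all prices be 1 and $m=\lfloor\sqrt N/2\rfloor$. Put the first $m$ points scanned on rungs $m,m-1,\dots,1$, and make the other $n=N-m$ points sinks. Each of the first $m$ points is live when scanned, so $\mathbb E\,C(S)\ge m/2$. Selecting one sink costs $1+m(m+1)/n\le2$. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** Scale the instance so that prices lie in $[1,\rho]$. Generate the order from independent rate-one exponential times $t_i$.

The *leader* of a cluster $B$ is its first member. It is uniform in $B$ and independent of its arrival time $\tau_B$, which is exponential with rate $|B|$. Let $\delta_j$ be the distance from $j$ to the leader of its cluster. The triangle inequality gives $\mathbb E\sum_j\delta_j\le2D(O)$.

Call a non-leader $i$ *early* if $t_i\le\delta_i$, and *late* otherwise. Given the leader and $\tau_B$, the delay $t_i-\tau_B$ is exponential with rate one. So $i$ is early with conditional probability at most $\delta_i$. Early points therefore cost at most $2\rho D(O)$ in expectation.

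Fix $j\in B$. Consider the interval $[0,d(j,S))$ and the intervals $[d(j,i),d(j,X_i))$ for accepted late $i$. They are pairwise disjoint. By (a), their total length over all $j$ is at least $D(S)$ plus the price of the accepted late points.

Let $\psi(t)$ be the distance from $j$ to the nearest leader that has arrived by time $t$. It is defined from the first arrival onward. Take $x$ in the interval of $i$ and put $t=t_i$. For the interval $[0,d(j,S))$ put $t=\infty$. There are three cases.

- If $x\ge\psi(t)$, then $x\in[d(j,e),d(j,X_e^+))$ for the leader $e$ attaining $\psi(t)$. Over all $j$, these intervals of $e$ have total length $z_e$.
- If $x<\psi(t)$ and $t>\tau_B$, then $x\in[0,\delta_j)$.
- If $x<\psi(t)$ and $t<\tau_B$, then $x\ge d(j,i)\ge\psi(t)-\delta_i>\psi(t)-t$, since the leader of $i$ has arrived. So $x$ lies in $I_j=\bigcup_{t<\tau_B}[\psi(t)-t,\psi(t))$.

The function $\psi$ is a step function. Hence the length $|I_j|$ is at most $\tau_B$ plus the sum of its jump times before $\tau_B$.

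Condition on the identities of the leaders. Sort the other clusters by the distance of their leaders from $j$, and let $n_1,n_2,\dots$ be their sizes. The $k$-th can cause a jump only by arriving before the first $k-1$. Such arrivals are independent of $\tau_B$, and their total density at time $t$ is

$$\sum_kn_ke^{-(n_1+\dots+n_k)t}\le\int_0^\infty e^{-yt}\,dy=\frac1t .$$

The expected sum of jump times before $\tau_B$ is thus at most $\mathbb E\tau_B$. So $\mathbb E|I_j|\le2/|B|$, and $\sum_j\mathbb E|I_j|\le2|O|$.

By (c), the prices of accepted leaders and the terms $z_e$ together have expectation at most $2\rho|O|$. Altogether,

$$\mathbb E\,C(S)\le2\rho D(O)+2D(O)+2|O|+2\rho|O|\le(2\rho+2)\,\mathrm{OPT}.$$

**Lower bound.** We may assume $\rho>1$. Take $m=\lfloor\sqrt N/2\rfloor$ cheap points of price 1, and give the rest price $\rho$. Suppose the ratio satisfies $R\le\rho/16$.

Fix a cheap point $i$. Put it at 0 with all expensive points, and put the other cheap points at $2\rho$. Then $\mathrm{OPT}\le2$, and the first point scanned at 0 is live. So some expensive point precedes $i$ with probability at most $4R/\rho\le1/4$. This conclusion depends only on the prices. By Markov's inequality, the first $\lceil m/2\rceil$ points scanned are all cheap with probability at least $1/2$.

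Now make the expensive points sinks, and assign the cheap points to rungs $0,\dots,m-1$ by a uniformly random bijection. Again $\mathrm{OPT}\le2$. The $k$-th cheap point scanned is a new minimum among the cheap points with probability $1/k$. Hence $\mathbb E\,C(S)\ge\frac14\ln(m/2)$, and $R=\Omega(\ln N)$. ∎

## Appendix D: Proof of Theorem 3

By Proposition 1, it suffices to bound $\mathbb E\,p(S)$. Generate the order within each class from independent rate-one exponential times.

### D.1 Charging to clusters

For $i\in S$, let $X_i^*$ be the earliest state at which $i$ is not live. If $i$ is still live at $X_i$, put $X_i^*=X_i$. Define

$$\chi_{iB}=\begin{cases}\min\{p_i,\,G_B(i\mid X_i)\}&\text{if }G_B(i\mid X_i)\ge\frac14G_B(i\mid X_i^*),\\0&\text{otherwise.}\end{cases}$$

The second case occurs only if $G(i\mid X_i^*)<2p_i$. Clusters in that case therefore supply at most $p_i/2$ of $G(i\mid X_i)\ge p_i$. It follows that $p_i\le2\sum_B\chi_{iB}$.

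Moreover, if $\chi_{iB}>0$ and $i$ is not live at a state $X\subseteq X_i$ of the run, then $X_i^*\subseteq X$, so

$$G_B(i\mid X)\le G_B(i\mid X_i^*)\le\min\{2p_i,\,4G_B(i\mid X_i)\}\le4\chi_{iB}.\tag{3}$$

Fix a cluster $B$ with center $o$, and write $\omega=\omega_B$ and $\chi_i=\chi_{iB}$. We must show that $\mathbb E\sum_i\chi_i=O(R_\alpha(N))\,\omega$, with $\alpha=1$ in general and $\alpha=1/2$ in Euclidean space.

The charges of $o$ and of later points total at most $p_o\mathbf 1\{o\in S\}+D_B(X_o^+)$. By (1) and (c), this has expectation at most $2\omega$. From now on we consider only points scanned before $o$. They have $p_i\le\kappa\omega$.

### D.2 Levels and windows

Let $h_l=2^{2^l}$, and let $L=\Theta(\ln\ln N)$ be least with $h_L^4\ge N$. Put $\bar\chi_0=\kappa\omega$ and $\bar\chi_l=\omega h_l^{-4}$ for $l\ge1$. An accepted point has *level* $l<L$ if

$$\omega h_l^{-8}<\chi_i\le\bar\chi_l .$$

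Points without a level have $\chi_i\le\omega/N$ and contribute at most $\omega$.

Fix $l$ and write $h=h_l$. Level-$l$ points have prices in $(\omega h^{-8},\kappa\omega]$, a range that meets at most $3+8\ln h/\ln\kappa$ classes. Cut the time axis of each such class into *windows* at $1/N,h/N,\dots,h^k/N$, where $k=\lceil\ln N/\ln h\rceil$. The total number of windows is

$$J_l=O\!\left(\frac{\ln N}{\ln h_l}+\frac{\ln N}{\ln\kappa}\right).\tag{4}$$

For a fixed vector $\mu$, let $Z_t(\mu)$ be the set of members of the current class that are unscanned and live at time $t$, and strictly closer to $\mu$ than every accepted point. This set only shrinks.

When a member is scanned, it leaves. With probability at least $1/2$ it is also accepted, and then it removes all members at least as far from $\mu$. At size $n$, the drift of $|Z_t(\mu)|$ is therefore at most $-n-\frac12\binom n2\le-n^2/4$. By Jensen's inequality, $y(t)=\mathbb E|Z_t(\mu)|$ satisfies $y'\le-y^2/4$, so $y(t)\le4/t$.

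Consequently, a window starting at time $t$ scans at most $4h$ members of $Z_t(\mu)$ in expectation. For the first window, use its length $1/N$. For the last, use $t\ge1$.

### D.3 The charge of one window

Fix a deterministic set $M_l$ of at most $h$ vectors, containing $g_o$. Consider a window with starting time $t$ and starting state $X$. Its level-$l$ points in $\bigcup_{\mu\in M_l}Z_t(\mu)$ have expected charge at most $4h^2\bar\chi_l$. Let $A$ be its other level-$l$ points, and assume $A\neq\emptyset$.

For each $\mu\in M_l$, choose a nearest point of $X\cup A$, preferring $X$ in ties. Let $X'$ be $X$ together with these points. A chosen point in $A$ is strictly closer to its $\mu$ than all of $X$ but is not in $Z_t(\mu)$. It is therefore not live at $X$. By monotonicity of gains and (3),

$$\sum_{i\in A}\chi_i\le D_B(X)-D_B(X\cup A)\le4h\bar\chi_l+\Phi,\tag{5}$$

where

$$\Phi=\sum_{j\in B}\phi_j,\qquad\phi_j=\big(d(j,X')-d(j,A)\big)^+ .$$

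Since $d(o,X')\le d(o,A)$, the triangle inequality gives, as in [8, Lemma 2.1],

$$\phi_j\le2d(j,o),\qquad\Phi\le2\omega.\tag{6}$$

Over all windows and levels, the terms other than $\Phi$ sum to at most $\sum_l8J_lh_l^2\bar\chi_l=O(\kappa\omega\ln N)$. This is $O(R_{1/2}(N))\,\omega$.

By (4) and (6), the terms $\Phi$ sum to $O(\omega\ln N\,(1+L/\ln\kappa))=O(R_1(N))\,\omega$. Taking $M_l=\{g_o\}$ proves the claim for general norms.

### D.4 The Euclidean case

We choose $M_l$ more carefully. Use coordinates $x_j=g_j-g_o$. Call $j\in B$ *inner* if $\|x_j\|\le\omega/N^2$. Partition the other members into at most $2\log_2N+1$ *shells*, within each of which norms differ by a factor of at most 2.

Let $l_0=O(\ln\ln\ln N)$ be least with $h_{l_0}\ge2\log_2N+2$. For $l<l_0$ keep $M_l=\{g_o\}$. The terms $\Phi$ at these levels sum to $O(\omega\ln N(1+l_0/\ln\kappa))=O(\omega\ln N)$.

For $l\ge l_0$ we define partitions $\mathcal P_l$ of the non-inner members. Let $\mu_l(j)$ denote the mean of the cell of $\mathcal P_l$ containing $j$. For $l_0\le l<l_0+4$, take the shells. Given $\mathcal P_l$, choose $\mathcal P_{l+4}$ to maximize

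$$\sigma_l=\sum_j\|\mu_{l+4}(j)-\mu_l(j)\|$$

among refinements that split each cell into at most $h_l^9$ parts. Since $h_{l+4}=h_l^{16}$, induction gives $|\mathcal P_l|<h_l$. Let $M_l$ consist of the origin and the cell means of $\mathcal P_l$.

Fix a shell $\Sigma$. Within each residue class of $l$ modulo 4, the functions $\mu_{l+4}-\mu_l$ are orthogonal martingale differences on $\Sigma$. Hence

$$\sum_l\sum_{j\in\Sigma}\|\mu_{l+4}(j)-\mu_l(j)\|^2\le4\sum_{j\in\Sigma}\|x_j\|^2 .$$

Apply Cauchy–Schwarz on each shell, use that its norms differ by a factor of at most 2, and sum over shells:

$$\sum_{l_0\le l<L}\sigma_l\le4\sqrt L\,\omega.\tag{7}$$

Consider a window at level $l\ge l_0$. By (5) and (6), $|A|\,\omega h^{-8}\le3\omega$, so $|A|+1\le h^9$. We split $\Phi$ into three parts.

*Inner members.* By (6), they contribute at most $2\omega/N$.

*Members with $d(j,X')\le L\|x_j\|$.* Here $\phi_j$ is at most the decrease of $\min\{d(j,\cdot),L\|x_j\|\}$ between the starting and ending states of the window. These decreases telescope to at most $L\omega$ over all windows of the level.

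*All other members with $\phi_j>0$.* Let $\mu=\mu_l(j)$. Let $e$ be the position of the point of $X'$ chosen for $\mu$, and let $a$ be the position of a point of $A$ nearest to $j$. Then

$$\|\mu-e\|\le\|\mu-a\|,\qquad\|x_j-\mu\|\le3\|x_j\|,\qquad\|x_j-e\|>L\|x_j\|.$$

Let $w_j,w,w'$ be unit vectors along $x_j-e$, $\mu-e$ and $\mu-a$, using a fixed unit vector in place of a zero vector. We have $\|w_j-w\|\le2\|x_j-\mu\|/\|x_j-e\|\le6/L$. Also,

$$\|x_j-e\|\le\|\mu-e\|+\langle w_j,x_j-\mu\rangle,\qquad\|x_j-a\|\ge\|\mu-a\|+\langle w',x_j-\mu\rangle .$$

Subtracting gives

$$\phi_j\le\langle w-w',\,x_j-\mu\rangle+18\|x_j\|/L.$$

The vector $w-w'$ has norm at most 2 and depends only on the cell of $j$ and on $a$. Refine each cell according to $a$, with one extra part for members outside the present case. This refinement is admissible in the definition of $\sigma_l$. On a part of size $n$ and mean $\mu'$, the inner products sum to at most $2n\|\mu'-\mu\|$. So this case contributes at most $2\sigma_l+18\omega/L$.

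For $l\ge l_0$ we have $h_l\ge\kappa$, so $J_l=O(\ln N/\ln\kappa)$. By (7), the terms $\Phi$ at these levels sum to at most

$$\sum_{l_0\le l<L}\left[J_l\Big(\frac{2\omega}N+2\sigma_l+\frac{18\omega}L\Big)+L\omega\right]=O\!\left(\frac{\omega\sqrt L\,\ln N}{\ln\kappa}\right)=O(R_{1/2}(N))\,\omega.\qquad∎$$

## Appendix E: Proof of Theorem 4

Fix a gradient-blind order of ratio $R$. We may assume $R\le\ln N\ln\ln N$. In this appendix, set

$$\kappa=\lceil(\ln\ln N)^2\rceil,\quad L=\lfloor\tfrac12\log_2\ln N\rfloor,\quad K=2^L-1,\quad W=\kappa^{2^L},\quad m=\lfloor N^{1/4}\rfloor .$$

Note that $W=N^{o(1)}$. Put $\epsilon=L^{-1/2}$ in the Euclidean case and $\epsilon=1$ otherwise.

All instances below have the same prices, and hence the same distribution of orders. There are *tiers* $0,\dots,K$ of $m$ points each. Tier 0 has price 1, and tier $r\ge1$ has price $\pi_r=\epsilon\kappa^{-r}/6$. The other $n=N-(K+1)m$ points are sinks of price $N$. In every instance $N\Delta<N$, so no sink is ever accepted.

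### E.1 The order is nearly sorted

Fix a point $i$ of tier $r\ge1$. Let $Y_i$ count the points of tiers $0,\dots,r-1$ scanned before it.

Build a ladder with $i$ on rung 0. Assign tiers $0,\dots,r-1$ to rungs $1,\dots,rm$ by a uniformly random bijection. Put the remaining tier points on rung $rm+1$. Then $C(\{i\})\le\pi_r+N^{-1/2+o(1)}\le2\pi_r$.

Given the order, the $k$-th point counted by $Y_i$ is a new minimum with probability $1/k$. It is then live, and its price is at least $\kappa\pi_r$. Hence

$$\tfrac12\kappa\pi_r\,\mathbb E\ln(1+Y_i)\le2R\pi_r,\qquad\text{so}\qquad\Pr[Y_i\ge N^{1/10}]\le\frac{40R}{\kappa\ln N}\le\frac14 .$$

Call an order *$r$-good* if the first $\lceil m/2\rceil$ points scanned in tier $r$ all have $Y_i<N^{1/10}$. Within a tier, $Y_i$ is non-decreasing along the scan. By Markov's inequality, the order is $r$-good with probability at least $1/2$.

### E.2 The instance

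For $0\le l<L$ let $n_l=\kappa^{2^{l+1}}$, and put $\Pi=\prod_ln_l\le W^2$. Use vectors $(\xi,\zeta_0,\dots,\zeta_{L-1})$ with $\xi\in\mathbb R^W$ and $\zeta_l\in\mathbb R^{n_l}$. In the Euclidean case use the usual norm. Otherwise use

$$\max_l\big(\|\xi\|_2^2+\|\zeta_l\|_2^2\big)^{1/2}.$$

For a tier $r$ with $2^l\le r<2^{l+1}$, put

$$w_r=n_l\kappa^{-r},\qquad k_r=\left\lfloor\frac{\ln N}{20\ln(2n_l)}\right\rfloor=\Omega\!\left(\frac{\ln N}{2^l\ln\kappa}\right).$$

The integer $w_r$ divides $W$. Let $P=2\sum_rk_r$ and $Z=10WP=N^{o(1)}$. List the pairs $(r,k)$ with $1\le k\le k_r$ by decreasing $r$ and then increasing $k$. Give them values $\Lambda_{r,k}\in[2Z,2Z+P]$ that decrease by 2 at each step.

**Hubs and sites.** Write $e_u$ for standard basis vectors. Hub $u\in[W]$ is $(Ze_u,0,\dots,0)$. For each $a\in\prod_l[n_l]$ it has a *site*

$$(u,a)=(Ze_u,\ \epsilon e_{a_0},\ \dots,\ \epsilon e_{a_{L-1}})$$

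at distance 1. Put $\nu=\lfloor n/(W\Pi)\rfloor$ sinks on every site and one tier-0 point on every hub.

**Types.** For tier $r\ge1$, partition $[W]$ into groups $\Gamma$ of size $w_r$. A *type* is a triple $(\Gamma,b,k)$ with $b\in[n_l]$ and $1\le k\le k_r$. Its position has

$$\xi=\frac Z{w_r}\sum_{u\in\Gamma}e_u,\qquad\zeta_l=ye_b,\qquad y=\sqrt{\Lambda_{r,k}^2-1-Z^2(1-1/w_r)},$$

and all other blocks zero. Put $(2n_l)^{k_r-k}$ points of tier $r$ there.

Call the tier points placed so far *real*. Each tier has at most $WN^{1/20}<m$ of them. Put all remaining points at $(-4Ze_1,0,\dots,0)$, at distance at least $4Z$ from every site. Within each tier, assign points to these positions uniformly at random, independently across tiers.

**Distances.** Write $\Lambda=\Lambda_{r,k}$, so that $Z\le y\le\Lambda\le3Z$. In both norms, the squared distance from type $(\Gamma,b,k)$ to site $(u,a)$ is

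$$\Lambda^2-2y\epsilon\,\mathbf 1\{a_l=b\}+\frac{2Z^2}{w_r}\,\mathbf 1\{u\notin\Gamma\}.$$

In the second norm, block $l$ attains the maximum because $y\ge2$. Thus the distance is:

- in $[\Lambda-2,\ \Lambda-\epsilon/3]$ if $u\in\Gamma$ and $a_l=b$, in which case the site *matches* the type;
- exactly $\Lambda$ if $u\in\Gamma$ and $a_l\ne b$;
- at least $2Z+P$ if $u\notin\Gamma$, because $4Z^2-6Z+20ZP\ge(2Z+P)^2$.

Finally, divide all vectors by $\nu\Pi=N^{1-o(1)}$. We continue to quote distances before this scaling.

Selecting the hubs has price $W$. The sinks on sites then contribute error at most $W$. The other $N^{1/4+o(1)}$ points contribute $o(1)$. So $\mathrm{OPT}\le3W$.

### E.3 The cost of the pass

Fix a type $(\Gamma,b,k)$ of tier $r$, and condition on an $r$-good order. Consider two events.

1. Among the first $\lfloor N^{1/10}\rfloor$ points scanned from tiers $0,\dots,r-1$, none is real. This has probability at least $1-WN^{3/20}/m\ge1/2$.

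2. Consider the points of this type together with those of the tier-$r$ types $(\Gamma,b',k')$ with $k'>k$. The earliest of them has our type and is among the first $\lceil m/2\rceil$ of its tier. The competitors number at most $n_l\sum_{k'>k}(2n_l)^{k_r-k'}\le(2n_l)^{k_r-k}$. The identity of the earliest is independent of its rank, so this event has probability at least $1/4$.

The two events concern the placement of different tiers, so they are independent.

Suppose both occur, and consider the moment when the first point of our type is scanned. Every earlier real point is in a cheaper tier, or has another group, or has a smaller $k$, or has the same $k$ and another $b$. In each case it is at distance at least $\Lambda_{r,k}$ from every matching site. The same bound holds for non-real tier points and for $\Delta$.

There are $w_r\nu\Pi/n_l$ sinks on matching sites. Whatever the earlier decisions were, the scaled gain is therefore at least

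$$\frac{w_r}{n_l}\cdot\frac\epsilon3=2\pi_r .$$

So the point is live. Removing the conditioning, each type has an accepted point with probability at least $\frac12\cdot\frac12\cdot\frac14\cdot\frac12=\frac1{32}$.

Tier $r$ has $(W/w_r)\,n_lk_r=W\kappa^rk_r$ types. Averaging over placements gives

$$R\ge\frac1{3W}\sum_{r=1}^K\frac{W\kappa^rk_r\pi_r}{32}=\frac{\epsilon}{576}\sum_{r=1}^Kk_r=\Omega\!\left(\frac{\epsilon L\ln N}{\ln\kappa}\right),$$

since each $l$ accounts for $2^l$ tiers. The two values of $\epsilon$ give the two claims. ∎

## Appendix F: Proof of Theorem 5

Condition on the history and on the data of slot $t$, and let $\lambda=q^t/V$. For every set $O$, Proposition 1 and the definition of $R$ give

$$\mathbb E\Big[D^t(S^t)+\frac\lambda Rc^t(S^t)\Big]\le2D^t(O)+3\lambda c^t(O).\tag{8}$$

This also holds for $\lambda=0$. In that case no point with positive gain is rejected, so $D^t(S^t)=0$. Since (8) holds with the minimum over $O$ on the right, it remains true in full expectation for $O^t$ chosen in hindsight.

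The queue update gives

$$\tfrac12\big((q^{t+1})^2-(q^t)^2\big)\le q^t\big(c^t(S^t)-s^t\big)+\tfrac12\bar c^2,\qquad|q^{t+1}-q^t|\le\bar c .$$

Let $\hat q$ be the largest queue length in a frame $F$. The budget condition on $O^t$ gives

$$\sum_{t\in F}q^t\big(3Rc^t(O^t)-s^t\big)\le\sum_{t\in F}(\hat q-q^t)s^t\le|F|(\tau-1)\bar c^2 .$$

Subtract $\lambda s^t/R$ from both sides of (8), sum over $t$, and use these two displays:

$$\sum_t\mathbb E\,D^t(S^t)+\frac{\mathbb E(q^T)^2}{2RV}\le2\sum_t\mathbb E\,D^t(O^t)+\frac{T\tau\bar c^2}{RV}.$$

Dropping the queue term proves the first claim. Taking $O^t=\emptyset$ and $\tau=1$ gives $\mathbb E(q^T)^2\le4RVT\bar D+2T\bar c^2$. Total emissions minus $H$ equal $\sum_t(c^t(S^t)-s^t)\le q^T$, so Jensen's inequality proves the second claim. ∎
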